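# Temporal Mixing Reduces the Single-Layer Transformer to Linear Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Li observed that convolving the input with a short filter can make a target harder for a single-layer Transformer. We ask which targets survive this operation. For targets of bounded total sensitivity, we show that the mixed target survives only if it needs no attention. Take any finite filter with at least two nonzero taps, and suppose Transformers of width $m$ approximate a target to within $\varepsilon$ both before and after mixing. Then the mixed target lies within $O(\sqrt\varepsilon)$ of a function of $\mathrm{poly}(m,1/\varepsilon)$ linear functionals of the input, whatever the sequence length. The square root is optimal. The result allows arbitrary continuous feed-forward maps, attention scores and position encodings, in exact arithmetic. For Lipschitz attention targets without position dependence we also prove a dichotomy. Either the target is a function of the mean token, or every nontrivial moving average raises the required width from a constant to the order of the sequence length.

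## 1 Introduction

Approximation theory compares sequence models through the targets that each handles efficiently. Jiang and Li [1] carried out this comparison for the single-layer Transformer [2] and the recurrent neural network (RNN). They found that reordering the input preserves their complexity measures for the Transformer. *Temporal mixing*, which replaces a target $H(x)$ by $H(\theta*x)$ for a filter $\theta$, appeared to behave differently. They gave one example in which mixing raises the rank of the coupling kernel in one representation of the target, and noted that another representation might avoid the increase [1, Appendix D.3].

We ask for the complete list of targets that escape. **Which targets does a single-layer Transformer approximate efficiently both before and after temporal mixing?**

One family is evident. If $H(x)=F(Ax)$ for a linear map $A$ with few rows, then mixing only changes $A$. We call this model *linear pooling*. It is a Transformer with uniform attention and linear values. We prove that it accounts for all the survivors of bounded total sensitivity. Our contributions are the following.

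1. We prove an inverse approximation theorem that converts Transformer approximations of a target and its mixed version into a linear pooling approximation of the latter. Its bounds do not depend on the sequence length, and its error exponent is optimal.
2. For position-free targets of the form studied in [1], we determine the order of the width required after a moving average. It is either constant or linear in the length, and an explicit identity decides which. In particular, no change of representation repairs the example of [1].

## 2 Related work

Universality of Transformers was established in [3], and for one attention layer in [4]. Rates for several classical function spaces appear in [5]. Yu et al. [6] show that one head of width proportional to the length can store the whole input. They also prove lower bounds for retrieval targets when the weights and the size of the feed-forward network are bounded.

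One attention layer is known to have difficulty with some tasks that involve adjacent tokens. Linear lower bounds hold for induction heads [7] and conditional 3-grams [8], but they count bits of precision. The bounds of [9, 10] hold in exact arithmetic and instead restrict the output network. For sum pooling, Borsuk–Ulam arguments remove both restrictions [11, 12], and they produce a specially constructed hard function. All these results concern particular tasks. Ours need neither restriction, and they classify all targets of bounded sensitivity for every finite filter. Inverse theorems for RNNs appear in [13]. We know of no earlier inverse theorem for temporal mixing.

Several of our ideas have classical sources. The conclusion resembles the reduction of turnstile streaming algorithms to linear sketches [14]. The algebraic mechanism is related to the functional equation behind the Darmois–Skitovich theorem [15]. Lemma A.2 uses the Borsuk–Ulam proof of the Hobby–Rice theorem [16]. Lemma A.3 is an exact relative of the Shapley–Folkman lemma [17] and uses Kolmogorov's staggered grids [18]; see [19, 20] for other results on interior points of sumsets. Lemma A.5 is a dual form of Whitney's inequality for second differences [21].

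## 3 Temporal mixing as an approximation problem

**Targets.** Tokens lie in $Q=[-1,1]^d$, and inputs lie in $\mathcal X=Q^\tau$. We fix an output position $t\in[\tau]=\{1,\dots,\tau\}$, so a target is a continuous function $H:\mathcal X\to\mathbb R$. For a sequence-to-sequence target, the results apply at each output position.

**Temporal mixing.** Throughout, $\theta=(\theta_0,\dots,\theta_{l-1})$ is a real filter with $\|\theta\|_1\le1$ and **at least two nonzero entries**. Following [1], set
$$
(\Theta x)_s=\sum_{j=0}^{l-1}\theta_jx_{s+j},\qquad \tilde H(x)=H(\Theta x),
$$
where $x_s=0$ for $s>\tau$. Then $\Theta$ maps $\mathcal X$ into itself.

**The Transformer hypothesis space.** We consider the models
$$
\hat H(x)=\hat F\big(x_t,a_1(x),\dots,a_I(x)\big),\qquad
a_i(x)=\frac{\sum_s e^{\rho_{i,s}(x_t,x_s)}f_{i,s}(x_s)}{\sum_s e^{\rho_{i,s}(x_t,x_s)}}\in\mathbb R^{m_v},
\tag{1}
$$
where $\hat F$, $\rho_{i,s}$ and $f_{i,s}$ are arbitrary continuous functions. The *width* of the model is $I(m_v+1)$. This class contains the model of [1] with any query–key dimension and any feed-forward budget. It also covers several heads, residual connections and arbitrary position encodings. For $m\ge2$, let
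$$
E_m(H)=\inf\big\{\|H-\hat H\|_\infty:\ \hat H\text{ has the form (1) and width at most }m\big\}.
$$

**The linear pooling hypothesis space.** Let
$$
E^{\rm lin}_N(H)=\inf\big\{\|H-F\circ A\|_\infty:\ A:\mathbb R^{\tau d}\to\mathbb R^N\text{ linear},\ F\text{ continuous}\big\}.
$$
One head with zero scores and linear values computes $Ax$. Hence
$$
E_{N+1}(H)\le E_N^{\rm lin}(H),\qquad\text{and in particular}\qquad E_{\tau d+1}(H)=0.
\tag{2}
$$

The letter $C$ denotes constants that depend only on $d$ and $\theta$. A subscript indicates further dependence.

## 4 Approximation results

**Complexity measure.** Let $c_s(H)$ be the least constant such that
$$
|H(x)-H(x')|\le\tfrac12c_s(H)\,\|x_s-x'_s\|_\infty
$$
whenever $x$ and $x'$ differ only at position $s$. Replacing token $s$ then changes $H$ by at most $c_s(H)$. The *total sensitivity* is
$$
L(H)=\sum_{s=1}^\tau c_s(H).
$$

Many standard targets have sensitivity bounded independently of $\tau$. Consider a single head with fixed Lipschitz maps $F,f$ and scores $b_s+\rho(x_t,x_s)$, where $\rho$ is Lipschitz and the biases $b_s$ are arbitrary. Differentiation shows that $c_t$ is bounded, and that every other $c_s$ is at most a constant times $e^{b_s}/\sum_r e^{b_r}$. Both local and global attention are therefore included. So are linear targets with summable memory. The maximum of all the tokens is not.

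### 4.1 Inverse approximation theorem

**Theorem 4.1 (Inverse theorem for temporal mixing).** *Let $L(H)\le L$ and $0<\varepsilon\le L$. Suppose that $E_m(H)<\varepsilon$ and $E_m(\tilde H)<\varepsilon$. Then*
$$
E_N^{\rm lin}(\tilde H)\le C\sqrt{L\varepsilon}
\qquad\text{for some}\qquad
N\le C\Big(m^2(L/\varepsilon)^3+m(L/\varepsilon)^{d/2}\Big).
$$

The proof is in Appendix A. Neither bound involves $\tau$, so the theorem gives a characterization that is uniform in the length.

Let $\mathcal S$ be a family of targets, of any lengths and output positions. Call it *Transformer-approximable* if $\sup_{H\in\mathcal S}E_m(H)\to0$ as $m\to\infty$. Call it *linearly approximable* if the same holds for $E_m^{\rm lin}$. Theorem 4.1 and (2) give the following.

**Corollary 4.2.** *Let $\mathcal S$ be Transformer-approximable, with $\sup_{H\in\mathcal S}L(H)<\infty$. Then $\{\tilde H:H\in\mathcal S\}$ is Transformer-approximable if and only if it is linearly approximable.*

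Linear approximability is preserved by every linear map of $\mathcal X$ into itself. Thus a family that has survived one two-tap filter survives all further linear mixing.

The loss from $\varepsilon$ to $\sqrt\varepsilon$ is unavoidable, even when $N$ may be proportional to the length.

**Proposition 4.3.** *Let $d=1$, $\theta=(2/3,1/3)$, $\tau$ even and $0<\gamma\le1$. There is a target with $L(H)\le30$ such that*
$$
E_3(H)=0,\qquad E_3(\tilde H)\le\gamma^2/8,\qquad E^{\rm lin}_N(\tilde H)\ge\gamma/4\quad\text{for all }N\le\tau/4.
$$

The proof is in Appendix B.1.

### 4.2 A necessary condition up to linear width

Theorem 4.1 is informative when $m$ is small compared with $\sqrt\tau$. The next result remains informative until $m$ is comparable with $\tau$. It says that a surviving target cannot detect mean-zero noise, even noise of large amplitude.

All random tokens below take countably many values. A random sequence $X$ in $\mathcal X$ is *$q$-local* if there are independent variables $(\xi_r)_{r\in\mathbb Z}$ such that each $X_s$ is a function of $(\xi_r)_{|r-s|\le q}$.

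Given a positive number $L\ge L(H)$ and an integer $k\ge1$, define
$$
R_k=\{t\}\cup\{r:c_r(H)>L/k\},\qquad
J_k=\big\{s\in[\tau]:\operatorname{dist}(s,R_k\cup\{1,\tau\})<2l\big\}.
$$
Then $|R_k|\le k$ and $|J_k|\le4l(|R_k|+2)$.

**Theorem 4.4 (Insensitivity to noise).** *Suppose that $L(H)\le L$, $E_m(H)<\varepsilon$, $E_m(\tilde H)<\varepsilon$ and $k\ge m$. If $X$ is $q$-local and its entries in $J_k$ are deterministic, then*
$$
\big|\mathbb E\tilde H(X)-\tilde H(\mathbb EX)\big|\le C_q\Big(\sqrt{L\varepsilon}+L(m/k)^{1/6}\Big).
$$

Both theorems rest on the same mechanism. If a narrow Transformer approximates a target, then the expected target value on a local random input depends essentially only on the laws of the individual tokens. So $\mathbb E\tilde H(X)$ is nearly determined by the marginals of $X$, and also by those of $\Theta X$.

These two descriptions are difficult to reconcile. For $\theta=(1/2,1/2)$, consider the patterns
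$$
p^+=(-\tfrac12,\ 1,\ -\tfrac12),\qquad p^-=(\tfrac12,\ 0,\ -\tfrac12),
$$
each multiplied by a random sign. After filtering, they have identical marginals. Before filtering, their marginals differ only in the middle, where one pattern carries noise and the other does not. Exchanging the patterns therefore adds noise to a token without a noticeable effect on the target. Repeated exchanges erase everything about the marginals except their means. A separate topological argument then shows that only a few linear combinations of those means matter.

## 5 Targets without position dependence

We apply Theorem 4.4 to the target form of [1], taken without position encoding. Fix Lipschitz maps $\rho:Q^2\to\mathbb R$, $f:Q\to\mathbb R^n$ and $F:\mathbb R^n\to\mathbb R$. For a probability measure $\mu$ on $Q$, write $\bar\mu$ for its mean, and set
$$
\Psi(u,\mu)=F\left(\frac{\int e^{\rho(u,v)}f(v)\,d\mu(v)}{\int e^{\rho(u,v)}\,d\mu(v)}\right),\qquad
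H(x)=\Psi\Big(x_t,\frac1\tau\sum_s\delta_{x_s}\Big).
\tag{3}
$$
Before mixing, $E_{n+1}(H)=0$ at every length.

**Theorem 5.1 (Dichotomy).** *Suppose that $\theta_j\ge0$ and $\sum_j\theta_j=1$. Exactly one of the following holds.*

*(a) $\Psi(u,\mu)=F(f(\bar\mu))$ for all $u\in Q$ and all finitely supported $\mu$. In this case $H$ is a function of the mean token, and $E_{d+1}(\tilde H)=0$ at every length.*

*(b) There is $c>0$ such that $E_m(\tilde H)\ge c$ for all sufficiently large $\tau$, all $t\le\tau-l+1$ and all $m\le c\tau$.*

The proof is in Appendix B.2. By (2), width $\tau d+1$ suffices for every continuous target. In case (b), mixing therefore takes a target of constant width to the largest possible order of width.

**Examples.** Suppose that $n=1$, $F$ is injective, $f$ is nonconstant, and $\rho$ is not of the form $a(u)+b(v)$. Then $\rho(u,\cdot)-\rho(u',\cdot)$ is nonconstant for some $u,u'$. Any two nonconstant functions on a set separate a common pair of points, so choose $v,v'$ separated both by this function and by $f$. For $\mu=(\delta_v+\delta_{v'})/2$ we get $\Psi(u,\mu)\ne\Psi(u',\mu)$. Hence (b) holds.

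This covers the rank-one score $\rho(u,v)=uv$. It also covers the kernel $1+2\sin(2\pi u)\sin(2\pi v)$ from [1, Appendix D.3]. At bounded width and large length, no increase of the query–key dimension or of the feed-forward networks brings the error on these mixed targets below $c$.

## 6 Comparison with RNN

The mixed targets of Section 5 are easy for a recurrence that reads the query first.

**Proposition 6.1.** *Let $H$ be as in (3), with $t=1$ and $\tau\ge l$. A recurrence with continuous transition and readout, and state dimension $(l+1)d+n+2$, computes $\tilde H$ exactly after reading $x_1,\dots,x_\tau$.*

The proof is in Appendix B.3. Together with Theorem 5.1, this gives a separation that does not depend on how the target is represented. Mixing costs the recurrence $O(ld)$ extra coordinates, while in case (b) it costs the Transformer $\Theta(\tau)$.

Nonlinearity of the target is essential to this separation. The mixing experiment in [1] uses a linear target, for which $E_2(\tilde H)=0$ at each output position. The loss of accuracy reported there is therefore not an instance of the obstruction proved here.

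## 7 Conclusion

Consider the targets of bounded sensitivity that a single-layer Transformer approximates uniformly in the length. After temporal mixing, it still approximates exactly those that linear pooling does. Any advantage of attention on such targets requires a preceding stage that combines neighboring tokens, such as a convolution or another attention layer.

Our results concern the uniform norm. They do not cover hard selection, whose sensitivity grows with the length, and we do not claim that the bound on $N$ in Theorem 4.1 is optimal. Finiteness of the filter cannot be dropped, because an exponentially decaying all-pass filter preserves $\tau^{-1}\sum_sx_s^2$ up to a constant factor and an error $O(1/\tau)$. Classifying the survivors of infinite filters remains open.

## Appendix A. Proofs of the main theorems

We write $|\cdot|$ for the Euclidean norm and put
$$
\varepsilon_1=\varepsilon+L(m/k)^{1/3},\qquad \varepsilon_2=\varepsilon+L(m^2/k)^{1/3}.
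$$

### A.1 Reduction to sum pooling

Let $\phi_s:Q\to\mathbb R^m$ be continuous, let $\Phi(x)=\sum_s\phi_s(x_s)$, and let $\eta>0$. We use two properties of a continuous function $G:\mathcal X\to\mathbb R$.

- $G$ is *$\varepsilon$-pooled by $(\phi,\eta)$* if $|G(x)-G(x')|\le2\varepsilon$ whenever $|\Phi(x)-\Phi(x')|\le\eta$.
- $G$ is *$(L,k)$-flat* if there are numbers $c_s\le L/k$, with $\sum_sc_s\le L$, such that replacing token $s$ changes $G$ by at most $c_s$.

**Lemma A.1.** *Let $E_m(H)<\varepsilon$, $u\in Q$ and $t\in J\subset[\tau]$. There is a pair $(\phi,\eta)$, with $\phi_s=0$ for $s\in J$, that $\varepsilon$-pools the function $x\mapsto H(w_J,x_{J^c})$ for every $w\in\mathcal X$ with $w_t=u$.*

*Proof.* Choose a model (1) of width at most $m$ with $\|H-\hat H\|_\infty<\varepsilon$. Set
$$
\phi_s(v)=\big(e^{\rho_{i,s}(u,v)}(1,f_{i,s}(v))\big)_{i\le I},
$$
padded with zeros to length $m$. On the compact set $\{x:x_t=u\}$, the model is a uniformly continuous function of $\Phi(x)$. This gives $\eta$. The terms with $s\in J$ cancel between two inputs that agree on $J$, so we may replace them by zero. ∎

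### A.2 Only the marginals matter

Write $X^\otimes$ for a sequence with independent entries and the same marginals as $X$.

**Lemma A.2.** *Let $G$ be $\varepsilon$-pooled and $(L,k)$-flat, with $k\ge m$. For every $q$-local $X$,*
$$
|\mathbb EG(X)-\mathbb EG(X^\otimes)|\le C_q\varepsilon_1.
$$

*Proof.* Let $X$ be generated by $(\xi_r)$, and let $X'$ be generated by an independent copy $(\xi'_r)$. Let $S\subset[\tau]$ be a residue class modulo $2q+1$. It suffices to bound
$$
\Delta=\mathbb EG(X)-\mathbb EG(X'_S,X_{S^c})
$$
by $C_q\varepsilon_1$ in absolute value. Indeed, $(X'_S,X_{S^c})$ is again $q$-local and has the same marginals. Its entries in $S$ are independent of each other and of all other entries. Repeating the replacement for all $2q+1$ classes produces $X^\otimes$.

*Step 1: exchanging groups.* Partition $S$ greedily into groups $S_1,\dots,S_{k+1}$, some possibly empty, with $\sum_{s\in S_i}c_s\le2L/k$. The intervals $[s-q,s+q]$, $s\in S$, are disjoint.

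Given $z\in\{\pm1\}^{k+1}$, exchange $\xi_r$ and $\xi'_r$ on the intervals belonging to the groups with $z_i=-1$. Let $X^z,Y^z$ be the two resulting sequences. For fixed $z$, they are independent copies of $X$. On $S_i$, the pair $(X^z,Y^z)$ equals $(X,X')$ if $z_i=1$ and $(X',X)$ otherwise. Thus
$$
\Gamma_z=G(X^z)-G(Y^z_S,X^z_{S^c})
$$
has mean $\Delta$.

Changing one variable $\xi_r$ or $\xi_r'$ changes $\Gamma_z$ by at most $2\sum_{|s-r|\le q}c_s$. The squares of these bounds sum to at most $8(2q+1)^2L^2/k$. Let $\mathcal Z$ be the set of vectors $z$ with at most $m$ sign changes, so that $|\mathcal Z|\le2(ek/m)^m$. By McDiarmid's inequality and a union bound, some outcome satisfies
$$
\max_{z\in\mathcal Z}|\Gamma_z-\Delta|\le C_qL\sqrt{\frac mk\log\frac{ek}m}\le C_qL(m/k)^{1/3}.
\tag{4}
$$
Fix this outcome.

*Step 2: finding a collision.* For $\zeta\in[-1,1]^{k+1}$, define $x(\zeta)\in Q^S$ by
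$$
x_s(\zeta)=\tfrac{1+\zeta_i}2X_s+\tfrac{1-\zeta_i}2X'_s\qquad(s\in S_i).
$$
Identify the sphere $\mathbb S^m$ with the real polynomials $P$ of degree at most $m$ whose coefficient vector has norm one. The map given by
$$
\zeta_i(P)=\int_{i-1}^i\operatorname{sign}P(r)\,dr
$$
is continuous and odd. By the Borsuk–Ulam theorem, for some $P$ the vector $\zeta=\zeta(P)$ satisfies
$$
\sum_{s\in S}\phi_s(x_s(\zeta))=\sum_{s\in S}\phi_s(x_s(-\zeta)).
$$

Let $z_i$ be the sign of $P$ at some point of $(i-1,i)$ that is not a root. Since $P$ has at most $m$ roots, $z\in\mathcal Z$, and $z_i=\zeta_i$ for all but at most $m$ indices.

The sequences $(x(\zeta),X^z_{S^c})$ and $(x(-\zeta),X^z_{S^c})$ have the same image under $\Phi$. Each differs from the corresponding argument in $\Gamma_z$ on at most $m$ groups. Hence $|\Gamma_z|\le2\varepsilon+4mL/k$. Combining this with (4) proves the lemma. ∎

### A.3 Only the expected features matter

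The features at different positions may have unrelated shapes and scales, and we have no bound on the modulus of continuity of the decoder. Concentration of $\Phi(X)$ is therefore not sufficient by itself. We must cancel its fluctuation to within $\eta$, which may be arbitrarily small.

**Lemma A.3.** *Let $k\ge m^2$. For each $(\phi,\eta)$ there is a set $T\subset[\tau]$ with the following property. Let $G$ be $\varepsilon$-pooled by $(\phi,\eta)$ and $(L,k)$-flat. If $X$ and $X'$ each have independent entries and*
$$
\sum_{s\notin T}\mathbb E\phi_s(X_s)=\sum_{s\notin T}\mathbb E\phi_s(X'_s),
$$
*then $|\mathbb EG(X)-\mathbb EG(X')|\le C\varepsilon_2$.*

*Proof.* Put $\beta=(m^2/k)^{1/3}\le1$ and $\kappa=1024m/\beta^2$.

*Step 1: truncating the dominant positions.* The sets $D_s=\phi_s(Q)-\phi_s(Q)$ are compact, symmetric and path-connected, and they contain $0$. For a symmetric convex body $K\subset\mathbb R^m$, let $D_s(K)$ be the path component of $0$ in $D_s\cap K$. It is also symmetric.

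Let $B$ be the closed Euclidean ball of radius $\eta$. The map
$$
K\longmapsto\kappa^{-1}\Big(B+\sum_s\overline{\operatorname{conv}}\,D_s(K)\Big)
$$
is monotone under inclusion. It preserves the complete lattice of symmetric convex bodies between $\kappa^{-1}B$ and $\kappa^{-1}(B+\sum_s\operatorname{conv}D_s)$. By the Knaster–Tarski theorem it has a fixed point $K$.

Write $D'_s=D_s(K)$. Let $h$ and $h_s$ be the support functions of $K$ and $D_s'$. Then $h$ is a norm, each $h_s$ is a seminorm, and
$$
h_s\le h,\qquad \eta|z|+\sum_sh_s(z)=\kappa h(z).
\tag{5}
$$

Define $T=\{s:D_s\not\subset K\}$. For $s\notin T$ we have $D'_s=D_s$. For $s\in T$, follow a path in $D_s$ from $0$ to a point outside $K$. Its first point on $\partial K$ belongs to $D_s'$.

By Auerbach's lemma, there are $z_1,\dots,z_m$ with $h(z_i)=1$ such that $\sum_i|\langle z_i,v\rangle|\ge1$ for every $v\in\partial K$. Thus $\sum_ih_s(z_i)\ge1$ for $s\in T$. By (5), $|T|\le m\kappa$. Consequently
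$$
\sum_{s\in T}c_s\le m\kappa L/k=1024\beta L.
\tag{6}
$$

*Step 2: choosing the positions to modify.* We may take $X$ and $X'$ independent. Independently of both, put each position in a set $S$ with probability $\beta$, the choices being independent. Define
$$
v=\sum_{s\notin S\cup T}\big(\phi_s(X_s)-\phi_s(X'_s)\big),\qquad
U(z)=\beta\eta|z|+\sum_{s\in S}h_s(z).
$$

Fix $z$ with $h(z)=1$. Then $\mathbb E\langle z,v\rangle=0$ and $\mathbb EU(z)=\beta\kappa$. In each of these two variables, the positions contribute independent terms bounded in absolute value by $h_s(z)$. Moreover $\sum_sh_s(z)^2\le\kappa$ by (5). By Hoeffding's inequality, each variable deviates from its mean by more than $\beta\kappa/8$ with probability at most
$$
2e^{-\beta^2\kappa/128}=2e^{-8m}.
$$

The unit sphere of $h$ has a $1/4$-net of size at most $9^m$. With probability greater than $3/4$, no such deviation occurs on the net. Since $U$ and $|\langle\cdot,v\rangle|$ are seminorms, on the whole sphere we then have
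$$
|\langle z,v\rangle|\le\tfrac16\beta\kappa,\qquad U(z)\le\tfrac32\beta\kappa,\qquad U(z)\ge\big(\tfrac78-\tfrac38\big)\beta\kappa.
$$
As $\beta\kappa\ge1024m$, homogeneity gives
$$
\eta|z|+\sum_{s\in S}h_s(z)-|\langle z,v\rangle|>(2m+1)h(z)\qquad(z\ne0).
\tag{7}
$$

Each of the following inequalities also holds with probability at least $3/4$:
$$
\sum_{s\in S}c_s\le4\beta L,\qquad
\big|G(X)-G(X')-\mathbb E[G(X)-G(X')]\big|\le2L/\sqrt k.
\tag{8}
$$
The first follows from Markov's inequality. The second follows from the Efron–Stein and Chebyshev inequalities. Fix an outcome satisfying (7) and (8).

*Step 3: cancelling the fluctuation.* Let $\gamma=\tau^{-1}\min_{|z|=1}h(z)>0$. For a mesh size $a>0$, call a real number *$s$-bad* if it belongs to
$$
a\Big(\mathbb Z+\big(\tfrac{s-1}\tau,\tfrac s\tau\big)\Big).
$$
A number is $s$-bad for at most one $s\in[\tau]$. Hence a vector in $\mathbb R^m$ has an $s$-bad coordinate for at most $m$ values of $s$.

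The points of the closed Euclidean unit ball with no $s$-bad coordinate form finitely many disjoint compact pieces, each of diameter at most $a\sqrt m$. For small $a$, we can assign to each piece a point $\psi\in D'_s$ such that $\langle z,\psi\rangle\ge h_s(z)-\gamma$ throughout the piece. These finitely many points lie on one path $[0,1]\to D'_s$. Extending the path parameter by Tietze's theorem gives a continuous map $\psi_s$ from the ball to $D_s'$ that takes the assigned value on each piece.

For every $z$ in the ball, we also have $\langle z,\psi_s(z)\rangle\ge h_s(z)-2h(z)$. Put
$$
W(z)=\eta z+v+\sum_{s\in S}\psi_s(z).
$$
For $|z|=1$, (7) gives
$$
\langle z,W(z)\rangle\ge\eta-|\langle z,v\rangle|+\sum_{s\in S}h_s(z)-2mh(z)-\tau\gamma>0.
$$
By Brouwer's theorem, $W$ has a zero $z^*$ in the ball.

We now construct two inputs $x,x'$.

- For $s\in S$, choose tokens with $\phi_s(x_s)-\phi_s(x'_s)=\psi_s(z^*)$.
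- For $s\in T\setminus S$, put $x_s=x'_s=0$.
- Elsewhere, put $x_s=X_s$ and $x'_s=X'_s$.

Then $\Phi(x)-\Phi(x')=-\eta z^*$, so $|G(x)-G(x')|\le2\varepsilon$. It follows that
$$
|G(X)-G(X')|\le2\varepsilon+2\sum_{s\in S\cup T}c_s.
$$
Now (6), (8) and $k^{-1/2}\le\beta$ complete the proof. ∎

### A.4 Second differences

The next lemma is the only place where we use the two nonzero taps. In it, $\Theta$ acts on finitely supported real sequences indexed by $\mathbb Z$.

**Lemma A.4.** *There are sequences $p^+,p^-$ supported in $(-l,l)$ such that*
$$
p_0^+=1,\qquad p_0^-=0,\qquad |p^+_r|=|p^-_r|\ \ (r\ne0),\qquad |(\Theta p^+)_r|=|(\Theta p^-)_r|\ \ (r\in\mathbb Z).
$$

*Proof.* Let $j_0<j_1$ be the indices of the first and last nonzero taps.

Define $g$, supported in $[0,j_1-j_0]$, as follows. Put $g_0=1$. For $i=1,\dots,j_1-j_0$, choose $g_i$ so that $(\Theta g)_{i-j_1}=0$. This equation involves $g_i$ with coefficient $\theta_{j_1}\neq0$, and otherwise only earlier entries. Thus $(\Theta g)_r=0$ for $r<-j_1$ and for $-j_1<r\le-j_0$.

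Define $g'$ by $g'_0=1$ and $g'_{j_0-j_1}=-\theta_{j_1}/\theta_{j_0}$, with all other entries zero. Then $(\Theta g')_r=0$ for $r=-j_1$ and for $r>-j_0$.

Hence $(\Theta g)_r(\Theta g')_r=0$ for all $r$, and $g_rg'_r=0$ for $r\ne0$. Take $p^\pm=(g\pm g')/2$. ∎

Fix an integer $\Lambda\ge\max_r|p^\pm_r|$. For $a\pm b\in Q$, write
$$
\nabla(a,b)=\tfrac12\delta_{a+b}+\tfrac12\delta_{a-b}-\delta_a.
$$
We say that a signed measure has *cost at most $M$* if it is a countable sum $\sum_i\lambda_i\nabla(a_i,b_i)$ with $\sum_i|\lambda_i|\le M$ and $\|b_i\|_\infty\le1/\Lambda$.

With $e_1,\dots,e_d$ the standard basis, define
$$
\Pi_y=\delta_0+\tfrac12\sum_{j=1}^dy_j(\delta_{e_j}-\delta_{-e_j})\qquad(y\in Q).
$$
This signed measure depends affinely on $y$.

**Lemma A.5.** *For every $y\in Q$, the measure $\delta_y-\Pi_y$ has cost at most $8d\Lambda^2$.*

*Proof.* The identity
$$
\nabla(a,b)=\sum_{|i|<\Lambda}(\Lambda-|i|)\,\nabla(a+ib/\Lambda,\ b/\Lambda)
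$$
has coefficients summing to $\Lambda^2$. It therefore suffices to obtain total weight $8d$ with no restriction on the steps $b_i$.

For a point $v=(1-r)a+rb$ of a segment $[a,b]\subset Q$, put $\sigma(v)=\delta_v-(1-r)\delta_a-r\delta_b$. Let $v'\in[a,b]$ be the reflection of the nearer endpoint in $v$. Then
$$
\sigma(v)=\tfrac12\sigma(v')-\nabla(v,v'-v).
$$
Iteration represents $\sigma(v)$ with total weight $2$. On the segment $[-e_j,e_j]$, it follows that
$$
\delta_{y_je_j}-\delta_0-\tfrac12y_j(\delta_{e_j}-\delta_{-e_j})=\sigma(y_je_j)-\sigma(0)
$$
has a representation of weight $4$.

Next, for $a,b,a+b\in Q$,
$$
\delta_{a+b}+\delta_0-\delta_a-\delta_b=2\nabla\big(\tfrac{a+b}2,\tfrac{a+b}2\big)-2\nabla\big(\tfrac{a+b}2,\tfrac{a-b}2\big).
$$
Adding one coordinate at a time represents $\delta_y-\delta_0-\sum_j(\delta_{y_je_j}-\delta_0)$ with weight at most $4d$. Summing the representations proves the claim. ∎

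### A.5 Proofs of Theorems 4.4 and 4.1

**Setup.** Fix $k\ge m$ and $w\in\mathcal X$. Let
$$
J^0=[\tau]\cap\bigcup_{r\in R_k}\{r,\dots,r+l-1\}\subset J_k.
$$
Let $\tilde G(x)$ be the value of $\tilde H$ after the entries of $x$ in $J^0$ are overwritten by those of $w$. Let $G(y)$ be the value of $H$ after the entries of $y$ in $R_k$ are overwritten by those of $\Theta w$. Then
$$
\tilde G(x)=G(\Theta x)\qquad\text{whenever }x_{J^0}=w_{J^0}.
\tag{9}
$$
Both functions are $\varepsilon$-pooled, by Lemma A.1. Both are $(lL,k)$-flat, because $c_r(H)\le L/k$ outside $R_k$, and a token outside $J^0$ affects at most $l$ entries of $\Theta x$, none of them in $R_k$.

A *profile* is an array $\mu=(\mu_s)_{s\le\tau}$ of countably supported probability measures on $Q$. Let $\mathcal G(\mu)$ be the expectation of $\tilde G$ under $\bigotimes_s\mu_s$. A coupling argument gives, for profiles $\mu,\pi$ and $\beta\in[0,1]$,
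$$
|\mathcal G((1-\beta)\mu+\beta\pi)-\mathcal G(\mu)|\le\beta lL.
\tag{10}
$$

Call a pair of profiles $(\pi^+,\pi^-)$ *$\alpha$-invisible* if
$$
\big|\mathcal G((1-\beta)\mu+\beta\pi^+)-\mathcal G((1-\beta)\mu+\beta\pi^-)\big|\le\alpha
$$
for every profile $\mu$ and every $\beta\in[0,1]$. The *difference* of the pair is $\pi^+-\pi^-$. The average of $n$ such pairs is $n\alpha$-invisible: exchange one pair at a time, absorbing the others into $\mu$.

**Step 1: moving along an invisible difference.** Suppose an $\alpha$-invisible pair has difference $(\mu'-\mu)/M$, where $\mu,\mu'$ are profiles and $M\ge1$. We claim that
$$
|\mathcal G(\mu')-\mathcal G(\mu)|\le(2+2lM)\sqrt{L\alpha}.
\tag{11}
$$
If $\alpha>L$, this follows from (10). Otherwise put
$$
n=\lceil\sqrt{L/\alpha}\,\rceil,\qquad \beta=\frac M{n+M},\qquad \mu^j=\mu+\frac jn(\mu'-\mu).
$$
For $0\le j<n$,
$$
(1-\beta)\mu^j+\beta\pi^+=(1-\beta)\mu^{j+1}+\beta\pi^-.
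$$
Thus $n$ exchanges lead from $(1-\beta)\mu+\beta\pi^-$ to $(1-\beta)\mu'+\beta\pi^-$. Using (10) at both ends, the total change is at most $n\alpha+2lLM/n$. This proves (11).

**Step 2: second differences are invisible.** Put $M_0=16d\Lambda^2$. Let $\nu=(\nu_s)$ be signed measures of cost at most $M_0$, with $\nu_s=0$ for $s\in J_k$. We construct $2l$ pairs, each $C\varepsilon_1$-invisible, whose differences sum to $\nu/M_0$.

Let $S$ be the part of a residue class modulo $2l$ that lies in $[\tau]\setminus J_k$. The integer blocks $(s-l,s+l)$, $s\in S$, are disjoint and contained in $[\tau]\setminus J^0$.

For $s\in S$, write $\nu_s/M_0=\sum_i\lambda_i\nabla(a_i,b_i)$. By adding a term with $b_i=0$, we may assume that $\sum_i|\lambda_i|=1$. Independently for each block, draw $i$ with probability $|\lambda_i|$ and draw a uniform sign $\varsigma$. Set
$$
Z^\pm_{s+r}=\mathbf 1_{r=0}\,a_i+\varsigma\,p_r^\pm b_i\qquad(|r|<l),
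$$
with $p^+$ and $p^-$ interchanged when $\lambda_i<0$. Outside the blocks, set $Z^\pm=0$.

All these tokens lie in $Q$, by the choice of $\Lambda$. Let $\pi^\pm$ be the profiles formed by the marginals of $Z^\pm$. By Lemma A.4, $\pi_s^+-\pi_s^-$ equals $\nu_s/M_0$ for $s\in S$ and vanishes elsewhere.

To prove invisibility, fix $\mu$ and $\beta$. Partition $[\tau]$ into the blocks and the remaining singletons. Define $X^\pm$ independently on each part: with probability $\beta$ copy $Z^\pm$, and otherwise draw independent tokens from $\mu$. Finally, overwrite the entries in $J^0$ by those of $w$.

The sequences $X^\pm$ and $\Theta X^\pm$ are $2l$-local. Outside $J^0$, the marginals of $X^\pm$ are $(1-\beta)\mu+\beta\pi^\pm$. Lemma A.2 for $\tilde G$, together with (9), gives
$$
\big|\mathcal G((1-\beta)\mu+\beta\pi^\pm)-\mathbb EG(\Theta X^\pm)\big|\le C\varepsilon_1.
$$

Each entry $(\Theta X^\pm)_r$ is a sum of independent contributions from the parts. Given $i$, a copied block centered at $s$ contributes
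$$
\theta_{s-r}a_i+\varsigma\,(\Theta p^\pm)_{r-s}\,b_i,
$$
up to the interchange of $p^\pm$, where $\theta_j=0$ for $j\notin\{0,\dots,l-1\}$. By Lemma A.4, the two choices give the same law. Every other contribution also has the same law for $X^+$ and $X^-$.

Hence $\Theta X^+$ and $\Theta X^-$ have identical marginals. Lemma A.2 for $G$ gives
$$
|\mathbb EG(\Theta X^+)-\mathbb EG(\Theta X^-)|\le C\varepsilon_1.
$$
So the pair is $C\varepsilon_1$-invisible. The $2l$ residue classes give the required pairs.

**Step 3: proof of Theorem 4.4.** Take $w=\mathbb EX$. Let $\mu_s=\delta_{w_s}$, and let $\mu'_s$ be the law of $X_s$. These two measures have the same mean, and $\Pi_y$ is affine in $y$. Therefore
$$
\mu'_s-\mu_s=\int(\delta_y-\Pi_y)\,d(\mu'_s-\mu_s)(y).
$$
This measure has cost at most $M_0$ by Lemma A.5, and it vanishes for $s\in J_k$.

Average the pairs from Step 2 and apply (11) with $M=2lM_0$. Since $\mathcal G(\mu)=\tilde H(\mathbb EX)$, we obtain
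$$
|\mathcal G(\mu')-\tilde H(\mathbb EX)|\le C\sqrt{L\varepsilon_1}.
$$
Also $\tilde H(X)=\tilde G(X)$. Lemma A.2 and flatness give
$$
|\mathbb E\tilde H(X)-\mathcal G(\mu')|\le\min(C_q\varepsilon_1,\ lL)\le C_q\sqrt{L\varepsilon_1}.
$$
Adding the two estimates proves Theorem 4.4. ∎

**Step 4: proof of Theorem 4.1.** Take $k=\lceil m^2(L/\varepsilon)^3\rceil$, so that $k\ge m^2$ and $\varepsilon_1\le\varepsilon_2\le2\varepsilon$.

For $u\in Q$, let $(\phi,\eta)$ be given by Lemma A.1 for $\tilde H$, $u$ and $J^0$. Let $T$ be the corresponding set from Lemma A.3. Define the linear map
$$
A_ux=\tfrac12\sum_{s\notin T}\sum_{j=1}^dx_{s,j}\big(\phi_s(e_j)-\phi_s(-e_j)\big)\in\mathbb R^m.
$$
It does not involve $x_t$, since $\phi_t=0$. We claim that
$$
x_{J_k}=x'_{J_k},\quad x_t=u,\quad A_ux=A_ux'
\quad\Longrightarrow\quad
|\tilde H(x)-\tilde H(x')|\le C\sqrt{L\varepsilon}.
\tag{12}
$$

Take $w=x$, and write
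$$
\delta_{x'_s}-\delta_{x_s}=\nu_s+(\Pi_{x_s'}-\Pi_{x_s}).
$$
By Lemma A.5, Step 2 applies to $\nu$.

The measure $\Pi_{x_s'}-\Pi_{x_s}$ has total mass zero, and its positive part has mass at most $d\le M_0$. It therefore equals $M_0(\pi_s^+-\pi_s^-)$ for some finitely supported probability measures $\pi_s^\pm$. Moreover,
$$
M_0\sum_{s\notin T}\int\phi_s\,d(\pi_s^+-\pi_s^-)=A_ux'-A_ux=0.
$$
By Lemma A.3, this pair is $C\varepsilon_2$-invisible. Average it with the $2l$ pairs from Step 2, and apply (11) with $M=(2l+1)M_0$. This proves (12).

Let $\gamma=\sqrt{\varepsilon/L}$. Choose a $\gamma$-net $\mathcal U$ of $Q$ in the maximum norm, with $|\mathcal U|\le(2/\gamma)^d$, and define
$$
Ax=\big(x_{J_k},\ (A_ux)_{u\in\mathcal U}\big).
$$
This map has $N=d|J_k|+m|\mathcal U|$ rows, which satisfies the stated bound.

Suppose $Ax=Ax'$. Replace the common token $x_t=x'_t$ by a nearest point of $\mathcal U$. This changes each value of $\tilde H$ by at most $L\gamma$. By (12), it follows that $|\tilde H(x)-\tilde H(x')|\le\omega$, where $\omega=C\sqrt{L\varepsilon}$.

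By compactness, there is $r>0$ such that $|Ax-Ax'|<r$ implies $|\tilde H(x)-\tilde H(x')|\le2\omega$. Cover $A\mathcal X$ by finitely many open balls of radius $r$, centered at points $Ax^i$. Let $(\chi_i)$ be a subordinate partition of unity on $A\mathcal X$. The continuous function $F=\sum_i\tilde H(x^i)\chi_i$ satisfies $\|\tilde H-F\circ A\|_\infty\le2\omega$. ∎

## Appendix B. Remaining proofs

### B.1 Proof of Proposition 4.3

Write $\tau=2n$. The matrix $\Theta$ is triangular and invertible, and each column of $\Theta^{-1}$ has absolute sum at most $\frac32\sum_{j\ge0}2^{-j}=3$. Define
$$
g(y)=1-\frac1n\sum_{s\text{ even}}(\Theta^{-1}y)_s,\qquad
H(y)=(\gamma-|g(y)|)_+\cdot\frac1n\sum_{s\text{ odd}}\frac{|3y_s-1|}2.
$$
This target is a continuous function of two sums of tokenwise features, so $E_3(H)=0$. Its Lipschitz constant in each coordinate is at most $2\cdot\frac3n+\frac3{2n}$. Hence $c_s(H)\le15/n$ and $L(H)\le30$.

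For $y=\Theta x$, we have
$$
g(y)=\frac1n\sum_{s\text{ even}}(1-x_s)\ge0,\qquad
\frac{3y_s-1}2=x_s-\frac{1-x_{s+1}}2\quad(s\text{ odd}).
$$
Therefore
$$
\Big|\tilde H(x)-(\gamma-g)_+\cdot\frac1n\sum_{s\text{ odd}}|x_s|\Big|\le(\gamma-g)_+\,\frac g2\le\frac{\gamma^2}8.
$$
The approximant is again a function of two sums of tokenwise features. Thus $E_3(\tilde H)\le\gamma^2/8$.

Let $A$ have $N\le n/2$ rows. Consider the polytope of vectors in $\mathcal X\cap\ker A$ that vanish at the even positions. Any vertex $v$ of this polytope has at least $n-N\ge n/2$ entries equal to $\pm1$. Let $x$ be $1$ at the even positions and $0$ at the odd ones. Then $A(x+v)=Ax$, whereas $\tilde H(x)=0$ and $\tilde H(x+v)\ge\gamma/2$. Hence $E_N^{\rm lin}(\tilde H)\ge\gamma/4$. ∎

### B.2 Proof of Theorem 5.1

If the identity in (a) holds, then $\tilde H$ is a continuous function of $\tau^{-1}\sum_s(\Theta x)_s\in\mathbb R^d$. By (2), $E_{d+1}(\tilde H)=0$, and so (b) fails.

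Otherwise, since $\Psi(u,\delta_v)=F(f(v))$, there are $u$ and a finitely supported $\mu$ with
$$
\Delta=|\Psi(u,\mu)-\Psi(u,\delta_{\bar\mu})|>0.
$$

The denominator in (3) is bounded below. Hence $\Psi(u,\cdot)$ is Lipschitz in total variation. For the same reason, there is $L_0>0$, independent of $\tau$ and $t$, such that $c_t(H)\le L_0$ and $c_s(H)\le L_0/\tau$ for $s\ne t$. Take $L=2L_0$ and $k=\tau$. Then $R_k=\{t\}$ and $|J_k|\le12l$.

Let $X$ be constant on consecutive blocks of length $q$, with independent block values of law $\mu$. Overwrite its entries in $J_k$ by $u$. This sequence is $q$-local. Since $\sum_j\theta_j=1$ and $t\le\tau-l+1$, we have $(\Theta X)_t=u$.

Apart from a fraction $l/q+o(1)$ of the positions, each entry of $\Theta X$ equals the value of its block. Fix $q$ sufficiently large. By the law of large numbers,
$$
\limsup_{\tau\to\infty}\big|\mathbb E\tilde H(X)-\Psi(u,\mu)\big|\le\Delta/4.
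$$
All but a bounded number of entries of $\Theta\,\mathbb EX$ equal $\bar\mu$, so $\tilde H(\mathbb EX)\to\Psi(u,\delta_{\bar\mu})$. Both statements are uniform in $t$. For large $\tau$, therefore,
$$
|\mathbb E\tilde H(X)-\tilde H(\mathbb EX)|\ge\Delta/2.
$$

Choose $c\in(0,1)$ with $C_q(\sqrt{Lc}+Lc^{1/6})<\Delta/2$, and let $m=\lfloor c\tau\rfloor$. For large $\tau$ we have $m\ge n+1$, so $E_m(H)=0$. If $E_m(\tilde H)<c$, then Theorem 4.4 contradicts the last display. Thus $E_m(\tilde H)\ge c$. Since $E_m$ is nonincreasing in $m$, (b) follows. ∎

### B.3 Proof of Proposition 6.1

Write $y=\Theta x$. The state stores a step counter, the last $l$ input tokens, the query $y_1$, and a running sum in $\mathbb R^{n+1}$.

At each step $s\ge l$, the recurrence computes $y_{s-l+1}$ from the stored tokens. When $s=l$, it saves this value as the query. It then adds
$$
e^{\rho(y_1,\,y_{s-l+1})}\big(1,f(y_{s-l+1})\big)
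$$
to the running sum. The readout computes the last $l-1$ terms from the stored tokens, forms the quotient in (3), and applies $F$. The counter takes only integer values, so these case distinctions extend to a continuous transition map. ∎
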